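# Linear Sketches from Turnstile Streams in a Small Box

Claude

*Autonomous unpublished manuscript*

## Abstract

[Ai, Hu, Li, Woodruff, CCC'2016] proved that a 1-pass $S$-bit algorithm for a relation on $x\in\{-m,\dots,m\}^n$ can be replaced by a linear sketch even if it is correct only on streams whose coordinates stay within $B=2m$. Their theorem requires $S=O((\log m)/n)$. We give non-uniform reductions with no condition on $S$, and study how large $B$ must then be. Below, $\tilde O$ hides factors polylogarithmic in $nmS$.

1. *A Small Box.* A randomized algorithm that is correct within $B=\tilde O(m\sqrt S+S\sqrt m)$ yields a linear sketch of $\tilde O(S)$ bits, with an arbitrarily small constant loss in success probability. For $m\ge S$ this is $B=\tilde O(m\sqrt S)$.
2. *Short Streams.* With $B=\tilde O(m\sqrt S+n^4S)$, correctness on streams of quasi-polynomial length is enough. Both reductions extend to the strict turnstile model.
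3. *Tightness.* For $m\ge n$ and $R\le n^{1/100}$, there are relations that need sketches of $n^{1/5}$ bits but are solvable within $B=Rm$ in $\tilde O(R^2)$ bits on quasi-polynomial-length streams, or in $\tilde O(R^{10})$ bits on streams of any length. So the box in the second reduction is optimal up to polylogarithmic factors when $m$ is a large polynomial in $n$. Without a length bound, $B/m$ must still grow polynomially in $S$.

**Keywords and phrases** data streams, linear sketches, box constraint, strict turnstile model

## 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from $\vec 0$ by adding and subtracting standard unit vectors. An algorithm reads the stream once with $S$ bits of memory and then answers a question about $x$. Two magnitudes matter: the bound $m$ on the coordinates of the final vector, and the bound $B$ on the coordinates while the stream is running.

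### 1.1 Linear Sketches and Intermediate Values

A linear sketch stores $Ax \bmod q$, so its behavior does not depend on $B$. Li, Nguyen and Woodruff [10], building on Ganguly [4], showed that an algorithm which is correct for unbounded $B$ can be turned into a linear sketch. Lower bounds for sketches thus become lower bounds for streaming algorithms, but only for those that tolerate the values produced by the reduction. The smaller the $B$ that a reduction needs, the more algorithms it covers.

### 1.2 Shortcomings of the Known Results

**The Space Condition.** Ai, Hu, Li and Woodruff [1, Theorem 3.4] obtained $B=2m$ when $S=O((\log m)/n)$. For general $S$ their argument needs $B=m+2^{O(nS)}$. Their reduction for the strict turnstile model assumes that the space depends only on $n$, however large the coordinates become.

**Dependence on the Dimension.** Hosseini, Lovett and Yaroslavtsev [6] gave a reduction for short streams with modular updates. Jiang, Liu and Yu [7] recently obtained reductions for integer streams of polynomial length. A length bound of this kind confines the coordinates to a range that is polynomial in $n$ and $m$, even when $S$ is polylogarithmic.

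**The Gap to the Separations.** Kallaugher and Price [8] separated streaming from sketching exponentially for $B=2m-1$. Their algorithm uses that exact threshold to infer the value of a coordinate, so it says nothing about $B=10m$. The tightness example in [1] concerns only one particular reduction.

### 1.3 Our Contributions

**A Small Box.** Theorem 3.6 removes the space condition. Any $S$-bit algorithm that is correct within $B=\tilde O(m\sqrt S+S\sqrt m)$ yields a sketch of $\tilde O(S)$ bits whose error is larger by an arbitrarily small constant. In the range $m\ge 2^{\Omega(nS)}$ covered by [1], that paper's box and sketch remain smaller. As in [1, 10], the reduction is non-uniform.

The proof cuts $x$ into many pieces of small magnitude. A small piece leaves enough room in the box to force the algorithm to treat it linearly, although different pieces might be seen through different matrices. The main step, Lemma 3.1, shows that one matrix can serve for two pieces inserted among $N$ random dummies, at the cost of a failure probability $O(S/N)$. The dummies largely cancel, so they widen the box by only about $\sqrt N$ times the size of a piece. We apply this step along a binary tree.

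**Short Streams.** Theorem 4.2 gives the same conclusion for algorithms that handle only streams of length $2^{O(\log^2(nmS))}$, with $B=\tilde O(m\sqrt S+n^4S)$.

**Tightness.** For $m\ge n$, Theorem 5.1 separates streaming from sketching at every ratio $B/m\le n^{1/100}$. For $m=n^5$ it matches Theorem 4.2 up to polylogarithmic factors.

Two gaps remain. For streams of unbounded length, we show only that the best exponent of $S$ in $B/m$ lies between $1/10$ and $1/2$ when $m$ is a large polynomial in $n$. We also do not know whether the term $S\sqrt m$ is needed when $m<S$.

### 1.4 Applications

**Lower Bounds.** Suppose a problem needs sketches of $s$ bits for error $\delta+\epsilon$, where $\epsilon>0$ is constant. By Theorem 3.6, an algorithm with error $\delta$ needs $s/\mathrm{polylog}(nms)$ bits, even if it must work only within $B=\tilde O(m\sqrt s+s\sqrt m)$.

**Non-negative Streams.** Corollary 4.3 gives the same conclusions when all coordinates are promised to stay in $\{0,\dots,2B\}$. It makes no assumption on how the space depends on the magnitudes.

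## 2 Preliminaries

Throughout, $n,S\ge2$ and logarithms are base 2. Hidden constants may depend on a fixed $\epsilon\in(0,1/2]$.

**Data Streams.** Write $⟦m⟧=\{-m,\dots,m\}^n$. A stream is a word over $\{\pm e_1,\dots,\pm e_n\}$, and its frequency is the sum of its letters. Let $\Gamma_B$ be the set of streams all of whose prefixes have frequency in $⟦B⟧$. Let $\kappa(z)$ be a fixed stream of frequency $z$ in which every coordinate moves monotonically.

**Stream Automata.** An automaton has at most $2^S$ states, a start state, and an output for each state. We write $s\oplus\sigma$ for the state reached from $s$ on the stream $\sigma$. If only the states reached on admissible streams are counted, as in [1], merging all other states costs one more bit.

An *$S$-bit algorithm* is a distribution over automata. Its random seed is not charged. It solves a relation $P$ on a set of streams with error $\delta$ if, on each stream in the set with frequency in $⟦m⟧$, its output is acceptable with probability at least $1-\delta$.

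**Linear Sketches.** A linear sketch is a distribution over maps $x\mapsto Ax\bmod q$, each with a decoder. Its size is the largest value of $\sum_i\log q_i$. Its error is the largest failure probability over $x\in⟦m⟧$.

**Information.** We use the chain rule, data processing, and Pinsker's inequality in the form
$$\mathbb E\, d_{TV}\big(\mathrm{law}(X\mid Y,Z),\mathrm{law}(X\mid Z)\big)^2\le \tfrac12 I(X;Y\mid Z).$$

**Gadgets.** Let $\mathcal X=⟦\mu⟧^p$. For $\xi=(y_1,\dots,y_p)\in\mathcal X$, write $\Sigma\xi=\sum_i y_i$ and $A\xi=(Ay_1,\dots,Ay_p)$. A *gadget* on $\mathcal X$ maps $\xi$ and independent coins $\omega$ to a stream $G(\xi,\omega)$ of frequency $\Sigma\xi$. Gadgets do not depend on the automaton.

An *$(r,U,\gamma)$-linearization* of $G$ at a state $s$ consists of a function $\rho=\rho(\omega)$ and, for each value of $\rho$, two objects:

- an integer matrix $A_\rho$ with at most $r$ rows and entries in $[-U,U]$;
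- a set $\mathrm{Good}_\rho\subseteq\mathcal X$.

Let $T_\rho(\xi)$ be the law of $s\oplus G(\xi,\omega)$ given $\rho$. We require
$$\xi,\xi'\in \mathrm{Good}_\rho,\quad A_\rho\xi=A_\rho\xi'\quad\Longrightarrow\quad d_{TV}(T_\rho(\xi),T_\rho(\xi'))\le\gamma .$$

Draw $\xi\sim D$ and independent copies $\rho_1,\dots,\rho_t$ of $\rho$. The *$t$-error on $D$* is the probability that $\xi\notin\mathrm{Good}_{\rho_i}$ for at least $t/2$ indices $i$. We call $G$ *$(r,U,\gamma)$-linear with $t$-error $\epsilon_0$ on $D$* if every state of every automaton has such a linearization with $t$-error at most $\epsilon_0$.

**Dummy Sums.** Put $\Lambda=C\log^2(nS)$ for a large constant $C$. Our gadgets contain *dummy sums*: sums of $N$ independent symmetric random vectors, each of $\ell_\infty$-norm at most some $b$. Such a sum *overflows* if its $\ell_\infty$-norm exceeds $b\sqrt{2N\Lambda}$. By Hoeffding's inequality this has probability at most $2ne^{-\Lambda}$. A gadget has *width* $B$ if its stream lies in $\Gamma_B$ whenever no dummy sum in it overflows.

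## 3 Reduction in a Small Box

We first show how to double the number of pieces that a gadget handles. We then cut the input into pieces, build a gadget for one piece, and assemble the reduction.

### 3.1 Doubling a Gadget without Enlarging the Sketch

Let $G$ be a gadget on $\mathcal X=⟦\mu⟧^p$. Let $D^+$ be a symmetric distribution on $\mathcal X^2$, and let $D$ be the average of its two marginals. We define a gadget $G^+$ on pairs $(a,b)\in\mathcal X^2$.

Take an array of slots with rows $0,1,2$ and columns $1,\dots,N$, and choose $J\in[N]$ uniformly. Put $a$ in slot $(1,J)$ and $b$ in slot $(2,J)$. Fill every other slot with an independent *dummy* from $D$.

Output the rows in order, each from left to right, calling $G$ with fresh coins on every slot. Finish with $\kappa(-Z_0-Z_1-Z_2)$, where $Z_\beta$ is the total frequency of the dummies in row $\beta$. The coins of $G^+$ also include $t$ spare coin strings for $G$, which do not affect the stream.

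The new dummy sums are the at most $3N$ prefix sums of the dummies. Hence the width of $G^+$ exceeds that of $G$ by $O(p\mu\sqrt{N\Lambda})$.

▶ **Lemma 3.1** (Doubling). *Let $\gamma\in(0,1)$. If $G$ is $(r,U,\frac12)$-linear with $t$-error $\epsilon_0$ on $D$, then $G^+$ is $(tr,U,\gamma)$-linear with $1$-error $2\epsilon_0+O(tS/(\gamma^2N))$ on $D^+$.*

**Proof.** Fix an automaton and a start state. Let $\tau=(s_0,s_1,s_2)$ be the states after the three rows. Let $h$ consist of $J$ and the contents and coins of all columns before $J$. Then $h$ determines the state $u$ just before slot $(0,J)$.

Apply the linearization of $G$ at $u$ to the spare coins, obtaining $\rho_1,\dots,\rho_t$. We take $\rho^+=(h,\rho_1,\dots,\rho_t)$ and let $A$ be the stack of $A_{\rho_1},\dots,A_{\rho_t}$. Given $\rho^+$, the stream has the same law as it has given $h$.

*Step 1: moving a tuple to row 0.* For $\beta\in\{1,2\}$, define two laws conditioned on $h$. In both, all unspecified slots hold random dummies.

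- $R_\beta(\xi)$ is the law of $(\tau,Z_0+Z_\beta)$ when slot $(\beta,J)$ holds $\xi$. This slot is not counted in $Z_\beta$.
- $\Psi_\beta(v)$ is the law of $(\tau,Z_0+Z_\beta)$ when the state just after slot $(0,J)$ is set to $v$. This slot is not counted in $Z_0$.

We claim that, for random $h$, $\xi\sim D$ and $\omega$,
$$\mathbb E\, d_{TV}\big(\Psi_\beta(u\oplus G(\xi,\omega)),\,R_\beta(\xi)\big)^2\le 6S/N. \tag{1}$$

To prove this, fill all $3N$ slots at random as follows. For column $j$, draw independent $X_j,X'_j\sim D$ and a fair bit $f_j$. If $f_j=0$, put $X_j$ in row $0$ and $X_j'$ in row $\beta$. Otherwise put them the other way round. Let $M_j$ consist of $f_j$, the dummy in the remaining row, and the coins of the column. By the chain rule,
$$\sum_j I(\tau;M_j\mid X,X',M_{<j})\le 3S .$$

Let $F_j=(X_{<j},X'_{<j},M_{<j})$. Let $Y_j$ be the total frequency of all the $X_i$ and $X_i'$ other than $X_j$, which is a function of $(X,X')$. Let $M'_j$ reveal $f_j$ and, if $f_j=0$, the coins $\omega$ of slot $(0,j)$. Since $M_j$ is independent of $(X,X',M_{<j})$,
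$$I((\tau,Y_j);M_j'\mid F_j,X_j)\le I((\tau,X,X');M_j\mid F_j,X_j)=I(\tau;M_j\mid X,X',M_{<j}).$$

Take $j=J$ and condition on $F_J$, $X_J=\xi$ and $M'_J$. The law of $(\tau,Y_J)$ is $\Psi_\beta(u\oplus G(\xi,\omega))$ if $f_J=0$, and $R_\beta(\xi)$ if $f_J=1$. Let $\bar R$ be its average over $M_J'$. Pinsker's inequality gives
$$\tfrac12\mathbb E\, d_{TV}(\Psi_\beta,\bar R)^2+\tfrac12\mathbb E\, d_{TV}(R_\beta,\bar R)^2\le 3S/(2N),$$
and (1) follows by the triangle inequality.

*Step 2: hiding row 1.* Let $H(\xi)$ be the law of $(s_0,s_1)$ given $h$ when slot $(1,J)$ holds $\xi$. Let $\bar H$ be its average over $\xi\sim D$. The pair $(s_0,s_1)$ has at most $2S$ bits. The chain rule over the columns of the fully random array and Pinsker's inequality give
$$\mathbb E\, d_{TV}(H(\xi),\bar H)^2\le S/N. \tag{2}$$

*Step 3: the good set.* Put $\eta=\gamma/9$. Given $\rho^+$, call $\xi$ *typical* if:

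1. $\xi\in\mathrm{Good}_{\rho_i}$ for more than $t/2$ indices $i$;
2. $\mathbb E_{v\sim T_{\rho_i}(\xi)}\,d_{TV}(\Psi_\beta(v),R_\beta(\xi))\le\eta$ for all $i$ and both $\beta$;
3. $d_{TV}(H(\xi),\bar H)\le\eta$.

By (1), (2), and the inequalities of Jensen and Markov, $\xi\sim D$ is atypical with probability at most $\epsilon_0+(12t+1)S/(\eta^2N)$. Declare $(a,b)$ good if both $a$ and $b$ are typical. Since $D$ is the average of the marginals of $D^+$, the error is as claimed.

Let $\xi,\xi'$ be typical with $A\xi=A\xi'$. Both lie in $\mathrm{Good}_{\rho_i}$ for some $i$. So the pointwise minimum of $T_{\rho_i}(\xi)$ and $T_{\rho_i}(\xi')$ has mass at least $1/2$. Integrate the triangle inequality through $\Psi_\beta(v)$ against this minimum. Condition 2 gives
$$d_{TV}(R_\beta(\xi),R_\beta(\xi'))\le4\eta\qquad(\beta=1,2). \tag{3}$$

*Step 4: replacing both halves.* Let $(a,b)$ and $(a',b')$ be good, with $Aa=Aa'$ and $Ab=Ab'$. The final state of $G^+$ is a function of $(s_2,Z_0+Z_1+Z_2)$.

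First replace $a$ by $a'$. By (3), the law of $(s_1,Z_0+Z_1)$ moves by at most $4\eta$. The stream of row 2 is independent of this pair. So the law of the final state also moves by at most $4\eta$.

Next replace $b$ by $b'$. Given $(s_0,s_1)$, the variables $Z_0$, $Z_1$ and $(s_2,Z_2)$ are independent. The conditional law of $(s_2,Z_0+Z_2)$ does not depend on the content of slot $(1,J)$. Let $\phi(s_0,s_1)\in[0,1]$ be the distance between its versions for $b$ and $b'$.

By (3), $\mathbb E_{\bar H}\phi=d_{TV}(R_2(b),R_2(b'))\le4\eta$. Condition 3 then gives $\mathbb E_{H(a')}\phi\le5\eta$. Adding the conditionally independent $Z_1$ cannot increase the distance. The total distance is at most $9\eta=\gamma$. ◀

### 3.2 Cutting the Input into Pieces

A linearization uses the sketch of every piece, while a linear sketch sees only their sum. Rounding $x/k$ is not a linear operation, so we hide the rounding with Gaussian noise. This is the smoothing method of Micciancio and Regev [11]. The following result keeps the noise polylogarithmic.

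▶ **Lemma 3.2** (Regev and Stephens-Davidowitz [13]). *If every sublattice of a lattice $\mathcal L\subset\mathbb R^n$ has determinant at least $1$, then $\sum_{v\in\mathcal L}e^{-\pi t_0^2\|v\|_2^2}\le3/2$, where $t_0=10(\log n+2)$.*

For $k\ge2$, put $\eta=\epsilon/(6k)$, $\sigma=2t_0\sqrt{\log(1/\eta)}$ and $g(v)=e^{-\pi\|v\|_2^2/\sigma^2}$. Let $\mathcal N(c)$ give each $p\in\mathbb Z^n$ mass proportional to $g(p-c)$. Its coordinates have Gaussian tails. So for some $\Delta=O(\sigma\sqrt{\log(n/\eta)})$, we have $\|p-c\|_\infty\le\Delta$ with probability at least $1-\eta$.

Given $x\in⟦m⟧$, set $p_0=\vec0$ and $p_k=x$. For $0<i<k$, draw $p_i$ independently from $\mathcal N(ix/k)$ conditioned on $\|p_i-ix/k\|_\infty\le\Delta$. Define
$$\mathrm{split}(x)=(p_1-p_0,\dots,p_k-p_{k-1})\in⟦\mu⟧^k,\qquad \mu=\lceil m/k+2\Delta\rceil. \tag{4}$$

▶ **Lemma 3.3.** *Let $A$ be an integer matrix with at most $r$ rows and entries in $[-U,U]$. There is a map $x\mapsto\hat Ax\bmod q$ of size $O(r\log(nU)\log(nm))$ with the following property. If $x,x'\in⟦m⟧$ have the same image, then the laws of $A\,\mathrm{split}(x)$ and $A\,\mathrm{split}(x')$ are within total variation distance $\epsilon$.*

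**Proof.** Among the rational subspaces $W$ containing the rows of $A$, choose one minimizing $2^{\dim W}\det(W\cap\mathbb Z^n)$. A minimizer exists because the square of this quantity is a positive integer. Comparison with the row space bounds the minimum by $(2U\sqrt n)^r$. In particular $\dim W\le r\log(2U\sqrt n)$.

By Minkowski's second theorem, $W$ has a basis of integer vectors whose lengths have product at most $n^{\dim W/2}\det(W\cap\mathbb Z^n)$. Take them as the rows of $\hat A$, and give a row $v$ the modulus $2m\|v\|_1+1$. The size is as claimed. The image of $x\in⟦m⟧$ determines its orthogonal projection $x_W$ onto $W$.

Let $\mathcal L$ be the projection of $\mathbb Z^n$ onto $W^\perp$. It is the dual lattice of $\mathcal M=W^\perp\cap\mathbb Z^n$. For a sublattice $\mathcal L'\subseteq\mathcal L$ of rank $j$, put $W'=W+\mathrm{span}\,\mathcal L'$. By minimality,
$$\det\mathcal L'\ge\frac{\det(W'\cap\mathbb Z^n)}{\det(W\cap\mathbb Z^n)}\ge2^{-j}.$$
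So Lemma 3.2 applies to $2\mathcal L$, and the terms with $v\ne0$ sum to at most $1/2$. Raising each of them to the power $\log(1/\eta)$ gives $\sum_{v\in\mathcal L\setminus0}e^{-\pi\sigma^2\|v\|_2^2}\le\eta$.

By Poisson summation, for all $p\in\mathbb Z^n$ and $c\in\mathbb R^n$,
$$\sum_{v\in p+\mathcal M}g(v-c)\in(1\pm\eta)\,\frac{\sigma^{\dim W^\perp}}{\det\mathcal M}\;g(p_W-c_W).$$
Thus, if $c_W=c'_W$, the laws of the coset $p+\mathcal M$ under $\mathcal N(c)$ and $\mathcal N(c')$ are within $4\eta$. This coset determines $Ap$. The conditioning on $\|p-c\|_\infty\le\Delta$ adds at most $2\eta$. Summing over $i$ gives distance at most $6k\eta=\epsilon$. ◀

### 3.3 A Gadget for a Single Piece

We use terminal strongly connected components, as in [4, 10], but we record the position in the box together with the state.

Let $V\ni\vec0$ be a product of finite integer intervals. Form the graph on pairs $(y,s)$, with $y\in V$ and $s$ a state. For each update $e$ with $y+e\in V$, it has an arc from $(y,s)$ to $(y+e,s\oplus e)$. A *$V$-class* is a strongly connected component $\mathcal K$ with no outgoing arc. Its sections $\mathcal K(y)=\{s:(y,s)\in\mathcal K\}$ are nonempty for all $y\in V$. Distinct $V$-classes have disjoint sections at each $y$.

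A *sweep of $V$* is a long lazy random walk in $V$ started at $\vec0$, followed by a monotone return to $\vec 0$. Positions are measured from the point where the sweep begins. The walk induces a finite aperiodic Markov chain whose recurrent classes are the $V$-classes.

Fix $\zeta>0$. For a long enough walk, the law of the final state is within $\zeta$ of a mixture of laws $\pi_{\mathcal K}$. Here $\pi_{\mathcal K}$ is supported on $\mathcal K(\vec0)$ and does not depend on the start state. There are finitely many transition functions, so one length works for all automata and all start states.

The next lemma turns collisions into loops, an idea also used in [8].

▶ **Lemma 3.4.** *Let $\mathcal K$ be a $\{0,1\}^n$-class and $s\in\mathcal K(\vec0)$. There is a matrix $A$ with at most $S$ rows and entries in $\{-1,0,1\}$ such that every $w\in\mathbb Z^n$ with $Aw=0$ is the frequency of a stream in $\Gamma_{\|w\|_\infty+2S+2}$ leading from $s$ to $s$.*

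**Proof.** Call $y-y'$ a *period* if some state $s^*$ lies in $\mathcal K(y)\cap\mathcal K(y')$. Concatenate the updates of a path from $(\vec0,s)$ to $(y,s^*)$ with those of a path from $(y',s^*)$ to $(\vec0,s)$. This gives a stream in $\Gamma_2$ of frequency $y-y'$ leading from $s$ to $s$.

Let $I\subseteq[n]$ be a maximal set supporting no nonzero period. The sections at the $2^{|I|}$ points of $\{0,1\}^I$ are disjoint, so $|I|\le S$. For each $i\notin I$ there is a period $v_i=e_i-a_i$ with $a_i\in\{-1,0,1\}^I$. Let $A$ have rows indexed by $I$, with column $e_i$ for $i\in I$ and column $a_i$ otherwise.

If $Aw=0$, then $w=\sum_{i\notin I}w_iv_i$. Write this as a sum of $|w_i|$ copies of the period $\mathrm{sign}(w_i)v_i$ for each $i\notin I$.

The Steinitz lemma [5] states that vectors of norm at most 1 in a $d$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $d$. Apply it in $\ell_\infty^I$ to the restrictions of our periods minus their mean, which have norm at most 2. On $I$, the partial sums of the periods are then at most $\|w\|_\infty+2S$. Outside $I$ they are monotone. Concatenate the loops in this order. ◀

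▶ **Lemma 3.5.** *Let $D$ be a symmetric distribution on $⟦\mu⟧$, and let $K,t\ge1$ be integers. There is a gadget on $⟦\mu⟧$ that is $(S,1,\frac12)$-linear with $t$-error $8/K+e^{-t/8}$ on $D$. It has width $O(S\mu\sqrt{K\Lambda})$ and contains $O(S)$ dummy sums.*

**Proof.** Put $L=100S$, $\zeta=1/(1000L)$ and $M=\mu+\lceil\mu\sqrt{2K\Lambda}\rceil$. For $0\le j\le L$, let
$$V_j=⟦2\mu+2S+2+(L-j)M⟧.$$
Let $z_1,\dots,z_L$ be independent, each a sum of $K$ independent samples from $D$. The *full process* sweeps $V_0$ and then performs $L$ rounds. Round $j$ sweeps $\{0,1\}^n$, outputs $\kappa(z_j)$, and sweeps $V_j$.

On input $y$, the gadget picks $\ell\in[L]$ uniformly and replaces the first summand of $z_\ell$ by $y$. It runs the process through round $\ell$. It then outputs $\kappa(y-z_1-\dots-z_\ell)$, a stream that does not depend on $y$. The dummy sums are $z_\ell-y$ and the other $z_j$. Without overflow the stream stays in $V_0$, which gives the width.

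*Most rounds are successful.* Let $\mathcal K_j$ be the class in which the sweep of $V_j$ ends, if there is one. Put $z_{>j}=\sum_{i>j}z_i$ and $E_j=\mathcal K_j(z_{>j})$. Call round $j$ *successful* if:

- all of $z_1,\dots,z_L$ lie in $⟦M⟧$;
- all sweeps up to the end of round $j$ end in classes;
- $|E_j|>|E_{j-1}|/2$.

Under the first two conditions, $z_j+V_j\subseteq V_{j-1}$. Since $\mathcal K_{j-1}$ has no outgoing arc, this gives $E_j\subseteq E_{j-1}$. A chain of nonempty sets of states can halve at most $S$ times. For $y\sim D$ the gadget follows the full process, so round $\ell$ fails with probability at most
$$S/L+(2L+1)\zeta+2nLe^{-\Lambda}\le1/40 .$$

*The linearization.* Let $\rho$ consist of all coins except those of the sweep of $V_\ell$. In particular it includes $z_{\ell+1},\dots,z_L$. It determines $\mathcal K_{\ell-1}$ and the state $s$ just before $\kappa(z_\ell)$. Let $A_\rho$ be the matrix of Lemma 3.4 for $s$, or zero if the preceding sweep did not end in a class. Let $\mathrm{Good}_\rho$ contain those $y$ for which round $\ell$ succeeds with conditional probability at least $4/5$.

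Suppose $A_\rho y=A_\rho y'$, and consider successful runs on $y$ and $y'$ with the same $\rho$. Let $z,z'$ be their values of $z_\ell$, and let $\mathcal K,\mathcal K'$ be their final $V_\ell$-classes. We show that $\mathcal K=\mathcal K'$. By symmetry, assume that $E=\mathcal K_{\ell-1}(z+z_{>\ell})$ is no larger than $\mathcal K_{\ell-1}(z'+z_{>\ell})$.

Apply Lemma 3.4 to $w=z-z'=y-y'$. Its loop stays in $V_{\ell-1}$, so $(w,s)\in\mathcal K_{\ell-1}$. Following $\kappa(z')$ from there gives $(z,s\oplus\kappa(z'))\in\mathcal K_{\ell-1}$. Since $z+V_\ell\subseteq V_{\ell-1}$, it follows that $\mathcal K'(z_{>\ell})\subseteq E$. Now $\mathcal K(z_{>\ell})$ and $\mathcal K'(z_{>\ell})$ each fill more than half of $E$. They intersect, so $\mathcal K=\mathcal K'$.

Hence, for good $y,y'$ with the same sketch, all successful runs end in one class $\mathcal K$. On either input, the law of the state after round $\ell$ is within $1/5+2\zeta\le1/4$ of $\pi_{\mathcal K}$. The remaining stream is the same for both inputs, so the final laws are within $1/2$.

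*The $t$-error.* By Markov's inequality, $\Pr[y\notin\mathrm{Good}_\rho]\le1/8$ for $y\sim D$. Let $\Phi(y_1,\dots,y_K)$ be this probability conditioned on the summands of $z_\ell$, where $y_1=y$. It depends only on their sum, and so is symmetric.

Put $\varphi(y)=\mathbb E[\Phi\mid y_1=y]$. The functions $\varphi(y_i)-\mathbb E\Phi$ are projections of $\Phi-\mathbb E\Phi$ onto mutually orthogonal subspaces. Hence $K\,\mathrm{Var}\,\varphi\le\mathrm{Var}\,\Phi\le1/8$, and Chebyshev's inequality gives $\Pr[\varphi(y)>1/4]\le8/K$.

If $\varphi(y)\le1/4$, then by Hoeffding's inequality $y$ is bad for at least half of $t$ independent copies of $\rho$ with probability at most $e^{-t/8}$. ◀

### 3.4 Assembling the Reduction

▶ **Theorem 3.6** (Reduction in a small box). *Fix $\epsilon>0$. For all $n,m,S$ there is $B=\tilde O(m\sqrt S+S\sqrt m)$ with the following property. If an $S$-bit algorithm solves $P$ on $\Gamma_B$ with error $\delta$, then $P$ has a linear sketch of size $O(S\log S\log n\log(nm))$ and error $\delta+\epsilon$. The sketch uses $O(\log n+\log\log(4m))$ random bits.*

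**Proof.** We obtain error $\delta+8\epsilon$, which suffices after rescaling $\epsilon$. Let $k=2^d$ be the least power of two with $k\ge\max\{2,\min\{m,S\}\}$. Define $\mu$ by (4), so that $k\mu=\tilde O(m)$.

Fix a distribution $\Pi$ on $⟦m⟧$. Let $D_d$ be the law of $\pm\mathrm{split}(x)$, with $x\sim\Pi$ and a uniform sign. For $j<d$, let $D_j$ be the law of a uniformly chosen half, left or right, of a sample from $D_{j+1}$. All these laws are symmetric.

*The gadget.* Let $G_0$ be given by Lemma 3.5 for $D_0$, with $K=\lceil16k/\epsilon\rceil$ and $t=\lceil8\ln(2k/\epsilon)\rceil$. Its $t$-error $\epsilon_0$ is at most $\epsilon/k$. Its width is $B_0=\tilde O(Sm/\sqrt k)$.

Obtain $G_{j+1}$ from $G_j$ by Lemma 3.1, with $\gamma=\epsilon$ and $N_j=C'tS\,3^{d-j}$ columns, where $C'$ is a large integer constant. The first application uses $t$ copies and all later ones use a single copy. So the number of rows is multiplied by $t$ only once. The errors satisfy $\epsilon_{j+1}\le2\epsilon_j+\epsilon\,3^{j-d}$, which gives $\epsilon_d\le2\epsilon$.

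The width of $G_d$ is
$$B=B_0+\sum_{j<d}O\big(2^j\mu\sqrt{N_j\Lambda}\big)=B_0+O\big(k\mu\sqrt{tS\Lambda}\big), \tag{5}$$
because the sum is geometric with ratio $\sqrt3/2$. This is $\tilde O(m\sqrt S+S\sqrt m)$.

The numbers of gadget calls and of dummy sums are at most $2^{O(\log^2(nS))}$, independently of $\Lambda$. If the constant in $\Lambda$ is large enough, the stream therefore leaves $\Gamma_B$ with probability at most $\epsilon$.

*The sketch.* On $G_d(\xi,\omega)$, with $\xi=\mathrm{split}(x)$ and $x\sim\Pi$, the algorithm errs with probability at most $\delta+\epsilon$. Fix an automaton for which this holds, and linearize $G_d$ at its start state. The law of $\xi$ is at most $2D_d$ pointwise, so $\Pr[\xi\notin\mathrm{Good}_\rho]\le4\epsilon$.

Given $\rho$ and $A_\rho\xi$, choose any good $\xi'$ with $A_\rho\xi'=A_\rho\xi$, if one exists. Sample a state from $T_\rho(\xi')$ and return its output. This errs with probability at most $\delta+6\epsilon$. Fix a value of $\rho$ for which the same bound holds.

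Apply Lemma 3.3 to $A_\rho$. Given $\hat Ax\bmod q$, choose $x'\in⟦m⟧$ with the same image, and run the preceding decoder on $A_\rho\,\mathrm{split}(x')$. The error is at most $\delta+7\epsilon$. The size is as claimed, since $A_\rho$ has at most $tS$ rows and entries in $\{-1,0,1\}$. Finally, fix the decoder's coins.

Thus every $\Pi$ has a deterministic sketch of error at most $\delta+7\epsilon$. The minimax theorem gives a distribution over sketches with this error on every input. As in Newman's argument [12], sampling $O(n\log(2m+1))$ of them and using one at random adds at most $\epsilon$. ◀

## 4 Reduction for Short Streams and the Strict Turnstile Model

The only long parts of the preceding construction are the sweeps. We now replace Lemma 3.5 by a short gadget of larger width. Conditioning on intermediate states and studying large Fourier coefficients is the method of [6], carried to integer streams in [7]. The bound on the number of frequencies is a form of Chang's lemma [3]. We prove the version that Lemma 3.1 needs.

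▶ **Lemma 4.1.** *For $\epsilon_0\in(0,1)$ there is a gadget on $⟦\mu⟧$ that is $(r,U,\frac12)$-linear with $1$-error $\epsilon_0$ on every distribution. Up to factors polylogarithmic in $nS\mu/\epsilon_0$, we have $r\le S$, and all its streams lie in $\Gamma_{n^4S\mu}$. Both $U$ and the stream length are polynomial in $nS\mu/\epsilon_0$.*

**Proof.** For a large constant $C''$, set
$$\ell=\lceil C''n\log(nS\mu/\epsilon_0)\rceil,\quad T=2\ell,\quad h=6\ell^2,\quad W=21n\mu h,$$
and put $S'=S+\log(T/\epsilon_0)$ and $g=\lceil34S'\rceil$.

Let $Y_1,\dots,Y_T$ be independent, each a sum of $g$ independent uniform vectors from $⟦W⟧$. The gadget outputs $\kappa(Y_1),\dots,\kappa(Y_T)$ and then $\kappa(y-\sum_iY_i)$. It stays in $⟦TgW+\mu⟧$, which gives the bounds on the box and the length.

Let $\rho$ list the states after $\kappa(Y_1),\dots,\kappa(Y_T)$. Given $\rho$, the $Y_i$ are independent, each conditioned on one transition of the automaton. With probability at least $1-\epsilon_0$, all these transitions have probability at least $2^{-S'}$. For such $\rho$ put $\mathrm{Good}_\rho=⟦\mu⟧$, and otherwise put $\mathrm{Good}_\rho=\emptyset$.

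Fix $\rho$ of the first kind. Let $\nu_i$ be the conditional law of $Y_i$, and let $f=\nu_1*\dots*\nu_T$. Define
$$\Theta=\{\theta\in[0,1)^n:|\hat f(\theta)|\ge2^{-\ell}\}.$$

*The matrix.* Call $\theta_1,\dots,\theta_r\in\Theta$ *separated* if every nontrivial $\{-1,0,1\}$-combination has $\ell_\infty$-distance at least $1/W$ from $\mathbb Z^n$. At such a combination, the characteristic function of an unconditioned $Y_i$ has modulus at most $2^{-g}$.

Suppose the family is separated and $r\le g$. Let $\psi(v)=\prod_j(1+\frac14\cos2\pi\langle\theta_j,v\rangle)$. Expanding the product shows that, for independent unconditioned $Y,Y'$,
$$\mathbb E\,\psi(Y-Y')\le1+(5/4)^r4^{-g}\le2.$$

Let $Z$ be the difference of two independent samples from $\nu_i$, for a uniform $i\in[T]$. Then $\mathbb E\,\psi(Z)\le2^{2S'+1}$. For $\theta\in\Theta$, the AM–GM inequality gives
$$\mathbb E\cos2\pi\langle\theta,Z\rangle=\frac1T\sum_i|\hat\nu_i(\theta)|^2\ge\frac12 .$$
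Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/4$, Jensen's inequality gives
$$r/16\le\mathbb E\ln\psi(Z)\le(2S'+1)\ln2,$$
and hence $r<g$. So a maximal separated family has fewer than $g$ members. Modulo $\mathbb Z^n$, every $\theta\in\Theta$ is within $1/W$ of a $\{-1,0,1\}$-combination of them.

Let the rows of $A_\rho$ be integer vectors nearest to the $gW\theta_j$ of this family. Suppose $w=y-y'$ satisfies $A_\rho w=0$. Then $|\langle\theta_j,w\rangle|\le\|w\|_1/(2gW)$ for each $j$, and so
$$\mathrm{dist}(\langle\theta,w\rangle,\mathbb Z)\le\frac{3\|w\|_1}{2W}\le\frac1{7h}\qquad(\theta\in\Theta). \tag{6}$$

*Invariance under $w$.* Let $E$ be the operator that shifts by $w$. Given $\rho$, the final state is a function of $y-\sum_iY_i$. So it suffices to show $\|(1-E)f\|_1\le1$.

On the unit circle, define the Laurent polynomials
$$F(z)=\Big|\frac1h\sum_{a=0}^{h-1}z^a\Big|^2,\qquad p(z)=(1-F(z))^\ell.$$
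Both take values in $[0,1]$, and $F$ has mean $1/h$. We bound the two terms of
$$(1-E)f=(1-E)(1-p(E))f+(1-E)p(E)f.$$

We have $|(1-z)(1-p(z))|\le\ell|1-z|F(z)\le(2\ell/h)\sqrt{F(z)}$. The polynomial on the left has at most $2\ell h$ coefficients. By Parseval's identity and Cauchy–Schwarz, their absolute sum is at most $\sqrt{2\ell h}\cdot2\ell h^{-3/2}\le1/2$. So the first term has $\ell_1$-norm at most $1/2$.

The Fourier transform of $p(E)f$ has modulus at most $2^{-\ell}$ everywhere. Outside $\Theta$ this follows from the definition of $\Theta$. On $\Theta$ it follows from (6), since $1-F(e^{2\pi i\alpha})\le2\pi^2h^2\alpha^2\le1/2$ for $|\alpha|\le1/(7h)$. Hence every value of $p(E)f$ has modulus at most $2^{-\ell}$.

The support of $p(E)f$ lies in $⟦TgW+2\mu\ell h⟧$, which has at most $2^{\ell-2}$ points for large $C''$. So the second term also has $\ell_1$-norm at most $1/2$. ◀

▶ **Theorem 4.2** (Reduction for short streams). *Fix $\epsilon>0$. For all $n,m,S$ there are $B=\tilde O(m\sqrt S+n^4S)$ and $L=2^{O(\log^2(nmS))}$ with the following property. If an $S$-bit algorithm solves $P$ with error $\delta$ on the streams in $\Gamma_B$ of length at most $L$, then $P$ has a linear sketch of size $\tilde O(S)$ and error $\delta+\epsilon$.*

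**Proof.** Repeat the proof of Theorem 3.6 with two changes. Let $k$ be the least power of two with $k\ge n^4\sqrt S$. Let $G_0$ be the gadget of Lemma 4.1, with $\epsilon_0=\epsilon/k$ and $t=1$.

Now $\mu=m/k+\tilde O(1)$, so both terms of (5) are $\tilde O(m\sqrt S+n^4S)$. There are still $2^{O(\log^2(nS))}$ calls. Each base call and each closing stream has length polynomial in $nmS$. Lemma 3.3 gives size $\tilde O(S)$. ◀

The strict turnstile model follows by the offset argument of [1, Section 4].

▶ **Corollary 4.3** (Strict turnstile model). *In Theorems 3.6 and 4.2, suppose the algorithm is correct only on streams that stay in $\{0,\dots,2B\}^n$ and end in $\{0,\dots,m\}^n$. In Theorem 4.2, increase $L$ by $2nB$. Then the conclusions hold for inputs in $\{0,\dots,m\}^n$.*

**Proof.** Simulate the algorithm on $\kappa(B\vec1)\circ\sigma\circ\kappa(-B\vec1)$. This changes only the start state and the outputs. If $\sigma\in\Gamma_B$ ends in $\{0,\dots,m\}^n$, the simulated stream is admissible. Declare every answer acceptable on other inputs, and apply the theorem. ◀

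## 5 Tightness of the Box

▶ **Theorem 5.1** (Separation in a large box). *Let $n$ be sufficiently large, $m\ge n$, and $R\le n^{1/100}$ a positive integer. In each case below there is a relation for which every linear sketch of error at most $9/10$ has size more than $n^{1/5}$, and which an algorithm solves with error $1/100$:*

*(a) on the streams in $\Gamma_{Rm}$ of length at most $L$, for any given $L\le2^{\sqrt n}$, using $R^2\,\mathrm{polylog}(nmL)$ bits;*

*(b) on all of $\Gamma_{Rm}$, using $R^{10}\,\mathrm{polylog}(nm)$ bits.*

*These space bounds include the random bits.*

Take $m=n^5$ and $L=2^{\log^3n}$ in part (a). Theorem 4.2 then holds with $B=\tilde O(m\sqrt S)$ and fails with $B=m\sqrt S/\mathrm{polylog}\,n$. Choosing $R=n^{o(1)}$ shows that it fails even if a polynomial loss in space is allowed.

As in [8], the algorithm follows a pointer to a part of the input that settles later. The new difficulty is that it does not know the value of that part when it starts to watch it.

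### 5.1 The Problem

Let $Q\le n$ be a number of labels, fixed below, and let $H=2000R^2$. Use an even number $N=\Theta(n/\ell)$ of blocks, each of $\ell=O(R^2\log n)$ coordinates.

For $j\in[N]$ and $\alpha\in[Q]$, choose codewords $c(j,\alpha)\in\{\pm1\}^\ell$ so that the Gram matrix of any at most $H$ of them has eigenvalues in $[0.9\ell,1.1\ell]$. Random signs have this restricted isometry property when $\ell$ is a large constant times $H\log n$ [2].

Put $a=\lfloor m/2\rfloor$. A *valid input* is given by a perfect matching $\pi$ on $[N]$ and labels $\alpha_1,\dots,\alpha_N$. Its $i$-th block is
$$x_i=a\,c(\pi(i),\alpha_i)+z_i,\qquad\|z_i\|_\infty\le a/10,$$
and unused coordinates are zero. The task is to output at most $Q/100$ triples, at least one of which has the form $(i,\alpha_i,\alpha_{\pi(i)})$. On invalid inputs every answer is acceptable.

### 5.2 The Algorithms

Write $[u,c]=\langle u,c\rangle/(a\ell)$. Call $j$ *heavy* in $u$ if $|[u,c(j,\alpha)]|\ge1/10$ for some $\alpha$. If $\|u\|_\infty\le4Ra$, then fewer than $H$ indices are heavy. Otherwise the Gram bound would give $H/100\le1.1\cdot16R^2$.

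For a valid block $x_j$, the value $[x_j,c]$ is at least $0.9$ at its own codeword and at most $0.2$ in absolute value at every other codeword. So for $j=\pi(i)$ we have:

$(*)$ If $|[v,c(i,\alpha)]|\le0.3$ for all $\alpha$, then $\alpha_j$ is the unique maximizer of $[x_j-v,c(i,\alpha)]$.

Let $u_i(t)$ be block $i$ after $t$ updates. The *observer* of $i$ is a deterministic procedure. It stores $u_i(t)$ and *watches* a small set of blocks. While it watches $j$ without interruption from time $t_0$, it sees all changes to $u_j$ since time $t_0-1$. When it stops watching $j$, it discards that data.

Under both rules below, nothing is watched at time 0, and the observer of $i$ watches $\pi(i)$ at the end. Let $t_i$ be the start of this last watching period. At least half of all $i$ satisfy $t_i\le t_{\pi(i)}$. The algorithm runs seven independent random observers, so with probability at least $127/128$ it includes such an $i$.

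Fix this $i$, and put $j=\pi(i)$, $t'=t_i-1$ and $t''=t_j-1$. At the end, the observer of $i$ decodes $j$ and $\alpha_i$ from its own block. It has seen all changes to $u_j$ since time $t'$. Moreover, the observer of $j$ does not watch $i$ at time $t''\ge t'$. We use this to find a short list containing $\alpha_j$.

**Proof of the upper bound in (a).** Let $\lambda=\lceil\log(L+1)\rceil$. The *anchors* of a time $t$ are the times $2^b\lfloor t/2^b\rfloor$ for $0\le b\le\lambda$. At time $t$, an observer watches every index that was heavy in its block at some anchor of $t$. It does so by storing one heavy set for each $b$.

Take the largest $b\le\lambda$ for which $[t',t'']$ contains a multiple of $2^b$. That multiple is unique, so it equals both $\tau_b=2^b\lceil t'/2^b\rceil$ and an anchor of $t''$. Hence $i$ is not heavy in $u_j(\tau_b)$.

For every watched block and every $b$ and $\alpha$, the observer of $i$ keeps the inner product of $c(i,\alpha)$ with the change in that block since the corresponding time $\tau_b$. At the end it reports the best label for block $j$ for each $b$. By $(*)$ with $v=u_j(\tau_b)$, one of these labels is $\alpha_j$.

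Set $Q=700(\lambda+1)$. An observer watches at most $(\lambda+1)H$ blocks. For each it stores a start time and $(\lambda+1)Q$ counters of $O(\log(nm))$ bits. Together with its own block, its heavy sets and a clock, this gives the bound. ◀

**Proof of the upper bound in (b).** Let $\mathrm{up}(\cdot)$ round each coordinate up to a multiple of $a/10$, and take maxima coordinatewise. At time $t$, the observer of $i$ stores the set
$$\Big\{\mathrm{up}\Big(\max_{\tau\in[t_1,t]}u_i(\tau)\Big):0\le t_1\le t\Big\},$$
and watches every index that is heavy in one of its elements. This set is a chain in a grid with $O(R)$ values per coordinate, so it has $O(R\ell)$ elements. It can be updated online because rounding commutes with maxima.

For a block $j$ watched from time $t'+1$, the observer stores $w(t)=u_j(t)-u_j(t')$ and the chain
$$\Big\{\mathrm{up}\Big(\max_{\tau\in[t',t_2]}w(\tau)\Big):t'\le t_2\le t\Big\}.$$
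This chain also has $O(R\ell)$ elements. At the end, for each element $y$, the observer reports the label maximizing $[w-y,c(i,\alpha)]$.

Let $M=\max_{\tau\in[t',t'']}u_j(\tau)$. The observer of $j$ does not watch $i$ at time $t''$, so $i$ is not heavy in $\mathrm{up}(M)$. Thus $|[M,c(i,\alpha)]|\le0.2$ for all $\alpha$. For the element $y$ with $t_2=t''$, the final value of $w-y$ is $x_j-v$ with $\|v-M\|_\infty\le a/10$. So $(*)$ applies.

A suitable $Q=O(R\ell)$ accommodates all reports. An observer watches $O(R\ell H)$ blocks and stores $O(R\ell^2)$ numbers for each. This is $R^{10}\,\mathrm{polylog}(nm)$ bits. ◀

### 5.3 The Lower Bound for Linear Sketches

**Proof of the lower bound.** Choose $\pi$ and the labels uniformly. Give each block coordinate independent integer noise, with weight proportional to $e^{-z^2/(2\sigma^2)}$, where $\sigma=m/\log n$. This centered discrete Gaussian is $\sigma$-subgaussian [11], so the input is valid with probability $1-o(1)$. It suffices to show that a deterministic sketch of size $s\le n^{1/5}$ succeeds with probability at most $0.03+o(1)$ on this distribution.

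*A reservoir.* Call a set of coordinates *free* if it supports no nonzero $\{-1,0,1\}$-vector in the kernel of the sketch. The $0/1$-vectors on a free set have distinct sketches, so the set has at most $s$ elements.

Let $h=\lceil n^{1/4}\rceil$. Choose disjoint sets $I_1,\dots,I_h$ in turn, each a maximal free set among the block coordinates not yet chosen. Let $I$ be their union. For each $g\le h$, a unit step on a block coordinate outside $I$ can be cancelled in the sketch by a $\{-1,0,1\}$-vector on $I_g$.

Since $|I|^2/N=o(1)$, with probability $1-o(1)$ every pair of $\pi$ contains a block disjoint from $I$. Fix such a $\pi$.

*Changing a label.* Changing the label of a block $j$ disjoint from $I$, from $\alpha$ to $\alpha'$, takes at most $m\ell$ unit steps. Distribute their cancellations evenly among $I_1,\dots,I_h$. This gives a vector $b=b_{j,\alpha,\alpha'}$ on $I$ such that changing the label and adding $b$ preserves the sketch. Its norm satisfies
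$$\|b\|_2\le\sqrt{sh}\cdot\frac{2m\ell}h=O(mn^{-1/200}\log n)\le\frac{\sigma}{\log n}.$$

Call the noise vector $z$ *regular* if $|\langle z,b\rangle|\le\sigma^2/2$ for all of these at most $n^3$ vectors $b$. By the subgaussian tail bound, this holds with probability $1-o(1)$. For regular $z$,
$$\frac{\Pr[z+b]}{\Pr[z]}=\exp\Big(-\frac{\langle z,b\rangle}{\sigma^2}-\frac{\|b\|_2^2}{2\sigma^2}\Big)\ge\frac13 .$$

*Counting.* Fix one position in the output list. Let $\mathcal W$ be the set of choices of labels and regular noise for which the triple in that position is correct. For an element of $\mathcal W$ whose triple begins with $i$, choose $j\in\{i,\pi(i)\}$ disjoint from $I$ by a fixed rule. For each $\alpha'\in[Q]$, change the label of $j$ to $\alpha'$ and add $b_{j,\alpha_j,\alpha'}$ to the noise.

This map on $\mathcal W\times[Q]$ is injective. The image has the same sketch as the original, so it determines the triple, and hence $j$ and the old label of $j$. It also shows $\alpha'$, so the change can be undone.

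Each image has at least a third of the probability of its preimage. Therefore $\Pr[\mathcal W]\le3/Q$. Summing over the at most $Q/100$ positions gives success probability at most $0.03+o(1)$. By Yao's principle [9], no randomized sketch of this size has error at most $9/10$. ◀
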